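# Hard-Core Content Caching for Device-to-Device Communications: A Counterexample and a Short Solution of the Surrogate Placement Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit hard-core content placement (HCP) in a planar Poisson device-to-device (D2D) network, with the cache size constrained on average. The main theorem of Malak, Al-Shalash and Andrews expresses the optimal caching distribution through the Lambert function. We show that this theorem is false, both for the exact hit probability and for the surrogate objective from which it was derived. We then maximize the surrogate, for all parameter values, by a single summation by parts. In order of popularity, files receive an exclusion radius equal to the communication radius until the storage runs out. The exact hit probability of this rule is at least 70% of that of any placement with spatially constant file densities and the same average storage budget. By a separate argument, we prove that HCP is never worse than independent placement with the same caching probabilities. Both guarantees assume that overfull caches are not truncated. We do not determine the maximizer of the exact hit probability.

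## I. Introduction

A D2D request is served locally when some device within radio range stores the requested file. A second copy within range adds nothing to the hit probability, so it is natural to keep copies of a file apart. Malak, Al-Shalash and Andrews [1] do this by selecting the holders of each file through a Matérn type II thinning, with one exclusion radius per file. Their main result, [1, Theorem 2], prescribes the optimal radii.

That theorem cannot be proved as stated, because it already fails for two files. We give a counterexample, and then solve the optimization problem treated in its proof by a shorter argument.

### A. Related Work and Motivation

Błaszczyszyn and Giovanidis [2] found the optimal independent placement, known as geographic content placement (GCP). HCP was introduced in [3] and developed in [1]. The only derivation of [1, Theorem 2] known to us is the original one. It replaces the hit probability by a piecewise surrogate, differentiates a Lagrangian, and inverts the resulting conditions with the Lambert function.

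Our solution reduces the problem to a continuous knapsack problem, whose greedy solution is classical [4]. The answer is partly visible in the numerical optimization of [1, Table II], where the first three rows give the more popular file an exclusion radius equal to the communication radius.

One branch of the surrogate rests on the claim that a disc is no more likely to be empty for a Matérn II process than for a Poisson process of equal density. In [1] this is argued from negative dependence and the Poisson approximation of [5]. In [6] it is attributed to negative association, a property whose consequences for void probabilities are studied in [7]. However, Matérn retention events can be positively correlated (Sect. IV). Approximations of the void probability appear in [8]. We know of no earlier rigorous proof of the inequality.

### B. Contributions and A High Level Summary

**The Lambert formula is not optimal.** Proposition 1 gives Zipf instances in which the formula maximizes neither the exact objective nor the surrogate.

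**A corrected theorem with a short proof.** Theorem 1 maximizes the surrogate in closed form. Its proof uses no derivative, multiplier or special function, and no other result of this paper or of [1]. The optimal value is also an upper bound on the exact hit probability.

**Guarantees for the exact hit probability.** Under the average storage constraint, Proposition 2 shows that the new rule attains at least 70% of this upper bound. Theorem 2 proves the void probability inequality for all discs in the plane, which gives the comparison with GCP. Neither result is needed for Theorem 1.

## II. System Model and Problem Formulation

We use the model of [1]. The caches form a Poisson point process (PPP) $\Phi$ of density $\lambda>0$ in $\mathbb R^2$. A receiver at the origin can reach the caches in the closed disc $K$ of radius $R>0$ centered there. The mean number of such caches is $a=\lambda\pi R^2$.

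There are $M$ files, and the cache size is $N$, with $1\le N<M$. File $m$ is requested with probability $p_m$, where $p_1\ge\dots\ge p_M>0$. This includes the Zipf law $p_m\propto m^{-\gamma}$. We set $p_{M+1}=0$.

### A. Cache Hit Probability

To place file $m$, HCP gives the nodes independent uniform marks in $[0,1]$. A node stores the file if its mark is the smallest within distance $r_m$. For exclusion radius $r$, the caching probability is

$$
q(r)=\int_0^1 e^{-\lambda\pi r^2v}\,dv=\frac{1-e^{-\lambda\pi r^2}}{\lambda\pi r^2}. \tag{1}
$$

This is a decreasing bijection from $[0,\infty]$ onto $[0,1]$, where $r=0$ means caching everywhere and $r=\infty$ means caching nowhere. We may therefore optimize over $q_m=q(r_m)$. A vector $\mathbf q\in[0,1]^M$ is *feasible* if

$$
\sum_{m=1}^M q_m\le N. \tag{2}
$$

As in the optimization problem of [1], storage is constrained only on average. The implementation described in [1] also lets a full cache refuse further files, in which case (1) need not hold. We do not impose this truncation.

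Let $H(q)$ be the probability that $K$ contains a holder of a file with caching probability $q$. The exact hit probability is

$$
P_{\rm Hit}(\mathbf q)=\sum_{m=1}^M p_mH(q_m). \tag{3}
$$

Put $\tau=q(R)=(1-e^{-a})/a$. The mean number of holders in $K$ is $aq$, and a hit requires $\Phi\cap K\neq\emptyset$. Hence

$$
H(q)\le\min\{aq,\,1-e^{-a}\}=a\min\{q,\tau\}. \tag{4}
$$

If $r\ge2R$, then $K$ contains at most one holder, and $H(q)=aq$.

### B. The Surrogate Objective

The objective used in the proof of [1, Theorem 2] is

$$
F(\mathbf q)=\sum_{m=1}^M p_mh(q_m),\qquad
h(q)=\begin{cases}aq,& q\le\tau\quad(r\ge R),\\ 1-e^{-aq},& q>\tau\quad(r<R).\end{cases} \tag{5}
$$

The linear branch is stated to be exact in [1, Proposition 4]. For $R\le r<2R$, however, $K$ contains two holders with positive probability, so $H(q)<aq$. We therefore keep $F$ and $P_{\rm Hit}$ distinct.

## III. Hard-Core Content Placement Design

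### A. The Lambert Placement

According to [1, Theorem 2], the optimal caching distribution is

$$
q_m=\begin{cases}\lambda^{-1}W(cp_m),& m\le m_c,\\ \lambda^{-1}cp_m,& m>m_c.\end{cases} \tag{6}
$$

Here $W$ is the Lambert function, $m_c$ is the last index with $r_m<R$, and $c>0$ is fixed by $\sum_m q_m=N$.

**Proposition 1. Failure of the Lambert placement.**

(i) *Let $M=2$, $N=1$, $(p_1,p_2)=(2/3,1/3)$ and $a\le1/3$. For every $m_c\in\{0,1,2\}$, the vector (6) is strictly worse than $(1,0)$, for both $P_{\rm Hit}$ and $F$.*

(ii) *Let $M=3$ and $N=1$, and fix any $\lambda$ and $R$. For every sufficiently large Zipf exponent, the vector (6) with $m_c=1$ satisfies $r_1<R<r_2<r_3$ and maximizes neither $P_{\rm Hit}$ nor $F$ under (2).*

*Proof.* See Appendix A. ∎

Part (i) shows that no choice of $m_c$ repairs the formula. Part (ii) shows that it also fails when both branches are used and $m_c$ is consistent with the radii.

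The error can be located in [1, Appendix D]. With $\lambda_m=\lambda q_m$, the term $\zeta(\sum_m\lambda_m/\lambda-N)$ is given the derivative $\zeta\lambda_m/\lambda$ with respect to $\lambda_m$. The correct derivative is $\zeta/\lambda$. The extra factor $\lambda_m$ is what produces the Lambert function.

### B. The Optimal Placement for the Surrogate

The key observation is that $h(\tau)=1-e^{-a}$ is already the maximum of $h$. Each file earns a linear reward up to $q=\tau$ and gains nothing afterwards.

**Theorem 1. Greedy hard-core placement.** *Under (2), the surrogate $F$ is maximized by*

$$
q_m^*=\min\{m\tau,N\}-\min\{(m-1)\tau,N\}, \tag{7}
$$

*and its maximum is*

$$
F^*=a\sum_{j=1}^M(p_j-p_{j+1})\min\{j\tau,N\}. \tag{8}
$$

*The maximizer is unique if the $p_m$ are distinct and $M\tau\ge N$.*

*Moreover, $F^*$ bounds from above the exact hit probability of every placement, hard-core or not, in which the holders of file $m$ form a subset of $\Phi$ of constant density $\lambda q_m$, with $\mathbf q$ feasible.*

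*Proof.* See Appendix B. ∎

In terms of radii, every file with $m\le N/\tau$ has $r_m^*=R$. The next file, if there is one, takes the remaining storage, and its radius follows from (1). Later files are not cached.

**Example 1.** Take $M=2$, $N=1$, $(p_1,p_2)=(2/3,1/3)$, $\lambda=1/\pi$ and $R=1$. Theorem 1 gives $\mathbf q^*=(1-e^{-1},e^{-1})$. Thus $r_1^*=1$, the two file densities are $0.2012$ and $0.1171$, and $F^*=0.5440$. The numerical optimization in [1, Table II] reports $r_1^*=1$, densities $0.201$ and $0.1174$, and the value $0.5438$.

## IV. Comparison of Different Content Placement Models

We now return to the exact hit probability under the average constraint (2). Let $\delta=4/(3\pi)$.

**Proposition 2. Exact performance of the greedy placement.** *The vector (7) satisfies*

$$
\max\Big\{\frac1{1+\delta},\,e^{-\delta a}\Big\}F^*\le P_{\rm Hit}(\mathbf q^*)\le F^*.
$$

*Proof.* See Appendix C. ∎

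Since $1/(1+\delta)>0.70$, the greedy rule achieves at least 70% of the hit probability of any placement covered by Theorem 1. The guaranteed ratio tends to one as $a\to0$.

We next compare HCP with GCP. Independent caching with probability $q$ gives a PPP of holders, and hence the hit probability $1-e^{-aq}$.

The comparison does not follow from negative dependence given the node locations, because that property fails. Consider three isolated collinear nodes, with consecutive nodes at distance $3r/4$. Each end node is retained with probability $1/2$. Both are retained exactly when the middle mark is the largest, which has probability $1/3>1/4$. The desired inequality holds nevertheless.

**Theorem 2. HCP versus independent placement.** *For all $\lambda,R>0$ and $0<q<1$,*

$$
H(q)>1-e^{-aq}. \tag{9}
$$

*Proof.* See Appendix D. ∎

The two sides are equal at $q=0$ and $q=1$. Summing over files, HCP without truncation is at least as good as GCP with the same caching probabilities, including the optimal ones of [2]. It is strictly better unless every $q_m$ is $0$ or $1$.

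## V. Conclusions

**Choice of exclusion radii.** The Lambert formula of [1] is not optimal in general. The surrogate problem behind it is a continuous knapsack problem, solved by giving the popular files the exclusion radius $R$.

**Benefit of repulsion.** The qualitative conclusion of [1] is correct under the average storage constraint: hard-core thinning improves on independent thinning of the same density.

Finding the exact maximizer of $P_{\rm Hit}$, and extending the guarantees to truncated caches, are not settled here.

## Appendix

### A. Proof of Proposition 1

(i) On $[0,\infty)$, $W$ is concave with $W(0)=0$ and $W(z)\le z$. Hence $W(2z)\le2W(z)\le2z$. For each $m_c$, (6) therefore gives $q_1\le2q_2$, that is, $q_1\le2/3$. Both $H(q)$ and $h(q)$ are at most $aq$, so both objectives are at most

$$
a\Big(\frac23q_1+\frac13q_2\Big)=\frac{a(1+q_1)}3\le\frac{5a}9.
$$

At $(1,0)$, both objectives equal

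$$
\frac23(1-e^{-a})>\frac{2a}3\Big(1-\frac a2\Big)\ge\frac{5a}9.
$$

(ii) The equation $W(cp_1)+c(p_2+p_3)=\lambda$ has a unique solution $c>0$. Since $W(cp_1)\le\lambda$ and $p_1\ge1/3$, we have $c\le3\lambda e^\lambda$. As $\gamma\to\infty$, it follows that $q_2,q_3\to0$ and $q_1\to1$.

For large $\gamma$ we thus have $q_1>\tau$ and $0<q_3<q_2<q(2R)$. On $[0,q(2R)]$, both $H$ and $h$ equal $aq$. Moving a small amount $\varepsilon>0$ from $q_3$ to $q_2$ increases both objectives by $a\varepsilon(p_2-p_3)>0$. ∎

### B. Proof of Theorem 1

Let $\mathbf q$ be feasible and put $x_m=\min\{q_m,\tau\}$. Since $1-e^{-aq}\le a\tau$ on $[0,1]$, we have $h(q_m)\le ax_m$. Also $x_1+\dots+x_j\le\min\{j\tau,N\}$. Summation by parts gives

$$
F(\mathbf q)\le a\sum_{m=1}^Mp_mx_m=a\sum_{j=1}^M(p_j-p_{j+1})(x_1+\dots+x_j)\le F^*. \tag{10}
$$

The vector $\mathbf q^*$ has entries in $[0,\tau]$ and partial sums $\min\{j\tau,N\}$. So it is feasible and gives equality throughout.

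If the $p_m$ are distinct, equality in (10) forces $\mathbf x=\mathbf q^*$. If also $M\tau\ge N$, then $\sum_mx_m=N$, and $q_m\ge x_m$ together with (2) forces $\mathbf q=\mathbf x$.

Finally, the argument for (4) uses only that the holders are a subset of $\Phi$ of density $\lambda q_m$. Every such placement therefore has hit probability at most $a\sum_mp_mx_m\le F^*$. ∎

### C. Proof of Proposition 2

We use the Mecke formula [9, Ch. 4]: for a unit-rate PPP $\Pi$ and measurable $\varphi\ge0$,

$$
\mathbb E\sum_{z\in\Pi}\varphi(z,\Pi\setminus\{z\})=\int\mathbb E\,\varphi(z,\Pi)\,dz.
$$

**Normalization.** Fix one file with $0<r<\infty$. Put $t=\lambda\pi r^2$ and $k=R^2/r^2$, so that

$$
a=kt,\qquad aq=k(1-e^{-t}). \tag{11}
$$

Write $|\cdot|$ for area and $B_y$ for the closed disc of radius $r$ centered at $y$. Rescale the plane so that $|B_y|=1$ and $|K|=k$. Multiply the marks by $t$ and regard them as arrival times. The marked nodes then form a unit-rate PPP on $\mathbb R^2\times[0,t]$. A node at $y$ is retained exactly when no node has arrived earlier in $B_y$.

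**Two area estimates.** Define

$$
b=\frac1k\int_K|B_x\setminus K|\,dx,\qquad w=\frac1k\int_K|K\cup B_x|\,dx=k+b.
$$

Slicing parallel to $z$ gives $|K\setminus(K+z)|\le2R\|z\|$. The mean distance from the center in a disc of radius $\rho$ is $2\rho/3$. By Fubini's theorem,

$$
b=\frac1k\int_{B_0}|K\setminus(K-z)|\,dz\le\frac{4Rr}{3\pi R^2}=\frac{\delta}{\sqrt k}. \tag{12}
$$

If $k\le1$, then $B_x\supset K+x$, so

$$
w=1+\frac1k\int_K|K\setminus B_x|\,dx\le1+\frac{4R^2}{3}=1+\delta k. \tag{13}
$$

**The first arrival.** At most one node $x\in K$ has no earlier node in $K\cup B_x$, and such a node is retained. The Mecke formula and Jensen's inequality give, for every $k$,

$$
H(q)\ge\int_0^t\!\!\int_Ke^{-s|K\cup B_x|}\,dx\,ds\ge k\int_0^te^{-ws}\,ds. \tag{14}
$$

Every file cached by $\mathbf q^*$ has $k\le1$. For such a file, (11), (13) and (14) yield

$$
H(q)\ge k\int_0^te^{-(1+\delta k)s}\,ds\ge\max\Big\{\frac1{1+\delta},\,e^{-\delta a}\Big\}\,aq.
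$$

Since $F^*=a\sum_mp_mq_m^*$, summing over files proves the lower bound. The upper bound is part of Theorem 1. ∎

### D. Proof of Theorem 2

We keep the notation of Appendix C. By (11), we must show that $1-H(q)<\exp(-k(1-e^{-t}))$.

**Case 1: $k\le2$.** We first check that

$$
w<\frac k{1-e^{-k}}=k+\frac{k}{e^k-1}. \tag{15}
$$

The inequality $\tanh(k/2)\le k/2$ gives $k/(1-e^{-k})\ge1+k/2$. For $k\le1$, (15) follows from this, (13) and $\delta<1/2$.

For $1\le k\le2$, by (12) it suffices that $\delta(e^k-1)k^{-3/2}<1$. This expression has logarithmic derivative

$$
\frac1{1-e^{-k}}-\frac3{2k}\ge\frac{k-1}{2k}\ge0,
$$

and its value at $k=2$ is less than $0.96$. This proves (15).

Now define, for $v\ge0$,

$$
D(v)=k\int_0^ve^{-ws}\,ds-1+\exp\big(-k(1-e^{-v})\big).
$$

We have $D(0)=0$, and $D(\infty)>0$ by (15). The derivative $D'(v)$ has the sign of $k(1-e^{-v})-(w-1)v$, which is strictly concave and vanishes at $0$. Thus $D$ first strictly increases and then strictly decreases, with either phase possibly absent. Hence $D(t)>0$, and (14) gives (9).

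**Case 2: $k\ge2$.** We use the standard exponential supermartingale method, applied to the uncovered part of $K$. Let $U_s$ be $K$ minus the discs $B_y$ of all nodes, retained or not, that have arrived by time $s$. A node arriving in $K$ at time $s$ is retained exactly when it falls in $U_{s-}$.

*Step 1: the area removed by one arrival.* Put $\kappa=0.61$ and $\alpha=0.78$. Then $e^{\kappa\alpha}\le1+\kappa$, and (12) gives $2b\le\sqrt2\,\delta<\kappa$.

Fix a possible value $U$ of $U_s$, and write

$$
u=|U|,\qquad f(y)=|U\cap B_y|,\qquad J(\theta)=\int_{\mathbb R^2\setminus U}\big(e^{\theta f(y)}-1\big)\,dy.
$$

By Fubini's theorem, $\int_{\mathbb R^2}f=u$ and $\int_{\mathbb R^2\setminus K}f\le kb$.

If $y\notin K$, then $f(y)\le1/2$, because $K$ lies on one side of a line through $y$. If $y\in K\setminus U$, then $y$ lies in a disc $B_z$ disjoint from $U$. The area $|B_y\setminus B_z|$ is largest when $\|y-z\|=r$, so

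$$
f(y)\le|B_y\setminus B_z|\le\frac13+\frac{\sqrt3}{2\pi}<\kappa.
$$

These bounds and the convexity of the exponential give

$$
J(\alpha)\le\frac{e^{\kappa\alpha}-1}{\kappa}\,u\le u. \tag{16}
$$

Treating $\mathbb R^2\setminus K$ and $K\setminus U$ separately, we also get, for $\theta\ge0$,

$$
J(\theta)\le\kappa k\,(e^{\theta/2}-1)+(e^{\kappa\theta}-1)(k-u)
=u+e^{\kappa\theta}\big[k-u-kg(\theta)\big], \tag{17}
$$

where $g(\theta)=e^{-\kappa\theta}(1+\kappa-\kappa e^{\theta/2})$.

*Step 2: a potential.* For $0\le u\le k$, define

$$
G(\theta)=\alpha+\int_\alpha^\theta g(v)\,dv,\qquad
\psi(u)=\max_{\alpha\le\theta\le2}\big\{kG(\theta)-\theta(k-u)\big\}.
$$

The function $\psi$ is convex and increasing. Since $g\le1$ and $G(\alpha)=\alpha$, we have $\psi(0)=0$. Direct integration gives

$$
G(2)=0.78+\frac{1.61}{0.61}\big(e^{-0.4758}-e^{-1.22}\big)-\frac{0.61}{0.11}\big(e^{-0.0858}-e^{-0.22}\big)>1.001.
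$$

To within $10^{-5}$, the four exponentials are $0.62139$, $0.29523$, $0.91778$ and $0.80252$. Hence $\psi(k)\ge kG(2)>k$.

Put $\sigma=k/\psi(k)\in(0,1)$ and $\Psi=\sigma\psi$. Then $\Psi(k)=k$, and convexity gives $0\le\Psi(u)\le u$.

Let $\theta$ attain the maximum that defines $\psi(u)$, for $u=|U|$. If $\theta=\alpha$, then $J(\theta)\le u$ by (16). If $\theta>\alpha$, the derivative $kg(\theta)-(k-u)$ is nonnegative, and $J(\theta)\le u$ by (17).

Using the same $\theta$ in the maximum for $\psi(u-f(y))$ shows that $\Psi(u)-\Psi(u-f(y))\le\sigma\theta f(y)$. Since $J$ is convex with $J(0)=0$, for every $\eta\in[0,1]$ we obtain

$$
\int_{\mathbb R^2\setminus U}\Big(e^{\eta[\Psi(u)-\Psi(u-f(y))]}-1\Big)dy\le J(\sigma\eta\theta)\le\sigma\eta u. \tag{18}
$$

*Step 3: the supermartingale.* For $0\le s\le t$, let $\eta_s=1-e^{-(t-s)}$ and

$$
Z_s=\mathbf 1\{\text{no node of }K\text{ is retained by time }s\}\,\exp\big(-\eta_s\Psi(|U_s|)\big).
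$$

Then $Z_0=\exp(-k(1-e^{-t}))$ and $\mathbb EZ_t=1-H(q)$. Writing $U$ for the current uncovered set and $u=|U|$, the process changes in three ways:

- Between arrivals, it has derivative $(1-\eta_s)\Psi(u)Z_s\le(1-\eta_s)uZ_s$.
- An arrival in $U$, which occurs at rate $u$, sends it to $0$.
- An arrival at $y\notin U$ multiplies it by $e^{\eta_s[\Psi(u)-\Psi(u-f(y))]}$.

The process is bounded, and only arrivals within distance $r$ of $K$ affect it. We may therefore sum its upward and downward jumps by the Mecke formula. With (18), this gives

$$
\begin{aligned}
\mathbb EZ_t-Z_0&\le\mathbb E\int_0^tZ_s|U_s|\big[(1-\eta_s)-1+\sigma\eta_s\big]ds\\
&=-(1-\sigma)\,\mathbb E\int_0^t\eta_sZ_s|U_s|\,ds<0.
\end{aligned}
$$

The last inequality is strict because, with positive probability, no node arrives within distance $r$ of $K$. This proves (9). ∎
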